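\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Sub-Gaussian Sample Covariance in an Arbitrary Norm}
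\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines, up to absolute constants, the worst-case error of the
sample covariance matrix of sub-Gaussian vectors, for every norm, dimension
$p$ and sample size $n$. It is the error for Gaussian data plus a Rademacher
average of matrices bounded in operator norm. The proof rests on a random
centering that reduces every sub-Gaussian law to a mixture of centered
Gaussians. The same sum is the minimax risk of covariance estimation when
$n \geq p$, and a truncation of it gives the minimax risk within a factor
$\log p$ when $n<p$. As an application we obtain the exact worst-case order of
the squared-norm process of Vu and Lei for every class of linear
transformations.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $X_1,\ldots,X_n$ be independent copies of a random vector $X \in \Real^p$,
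and put $\Sigma = \E XX^T$ and $S_n = n^{-1}\sum_i X_iX_i^T$. We call $X$
\emph{$\sigma$-sub-Gaussian} if
$\E e^{\ip{u}{X}} \leq e^{\sigma^2\norm{u}_2^2/2}$ for all $u \in \Real^p$.
This forces $\E X = 0$, and for centered vectors it agrees with the $\psi_2$
definition up to a constant. The coordinates of $X$ may be dependent. For a
set $T$ of matrices let $w(T) = \E\sup_{A\in T}\ip{\mathcal Z}{A}$, where the
entries of $\mathcal Z$ are independent standard Gaussians. The letters $c$
and $C$ denote positive absolute constants. From their extension of a theorem
of \citet{Mendelson10}, Vu and Lei deduced the following bound.

\begin{theorem}[\citealp{VuLei}]
\label{thm:vulei}
Suppose that $X$ is $\sigma$-sub-Gaussian and $\cA = -\cA \subset
\Real^{p\times k}$. Then
\[
  \E\sup_{A\in\cA}\abs{\ip{S_n-\Sigma}{AA^T}}
  \leq C\sigma^2\bigg\{\frac{w(\cA)\sup_{A\in\cA}\norm{A}_F}{\sqrt n}
  + \frac{w(\cA)^2}{n}\bigg\}\,.
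\]
\end{theorem}

Our aim is to find the true order of this supremum. We allow any nonempty
bounded subset $\cM$ of the space $\Sym^p$ of symmetric matrices as the index
set, and write
\[
  \norm{H}_{\cM} = \sup_{M\in\cM}\abs{\ip{H}{M}}\,,\qquad
  \rho(\cM) = \sup_{M\in\cM}\norm{M}_*\,,
\]
where $\norm{\cdot}_*$ is the nuclear norm. Every seminorm on $\Sym^p$ has the
form $\norm{\cdot}_{\cM}$.

For the sample mean, the corresponding question is settled by the majorizing
measure theorem \citep{Talagrand}: in every norm, Gaussian data are the worst
case up to a constant. For the sample covariance this is false. Let $g$ be
standard Gaussian and $X=\xi g$, with $\xi$ independent of $g$ and uniform on
$\{0,\sqrt2\}$. Then $\tr S_n$ has fluctuations of order $p/\sqrt n$, against
$\sqrt{p/n}$ for Gaussian data. We show that random covariances of this kind
are the only obstruction. Let $g_i$ be independent standard Gaussian vectors,
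$\epsilon_i$ independent Rademacher variables, and
\[
  W_n = \frac1n\sum_{i=1}^n g_ig_i^T - I\,,\qquad
  G_n(\cM) = \E\norm{W_n}_{\cM}\,,\qquad
  R_n(\cM) = \sup_{Y_1,\ldots,Y_n}
  \E\Big\lVert\frac1n\sum_{i=1}^n\epsilon_iY_i\Big\rVert_{\cM}\,,
\]
where the supremum is over fixed $Y_i\in\Sym^p$ with $\norm{Y_i}_\op\leq1$.
Our main result, Theorem~\ref{thm:main}, states that for all $n$, $p$ and
$\cM$,
\begin{equation}
\label{eq:main}
  \sup_{X\ \sigma\text{-sub-Gaussian}}\E\norm{S_n-\Sigma}_{\cM}
  \asymp \sigma^2\big\{G_n(\cM)+R_n(\cM)\big\}
\end{equation}
with absolute constants, and likewise for all higher moments.

The second term is at most $\rho(\cM)\sqrt{2\log(2p)/n}$, however complex
$\cM$ may be. So any bound proved for Gaussian data holds for all sub-Gaussian
data, up to a constant, after adding this one term. The worst sub-Gaussian law
exceeds the Gaussian by a factor of at most $C\sqrt k$ on matrices of rank
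$k$, which is sharp, and by at most a constant in unitarily invariant norms.
For $n\geq p$ no estimator improves on \eqref{eq:main}, so the sample
covariance is minimax rate optimal in all norms at once
(Theorem~\ref{thm:minimax}). For $n<p$ our upper and lower bounds on the
minimax risk differ by a factor $\log p$, and we do not close this gap.

Earlier sharp results restrict either the norm or the distribution. The
chaining bounds of \citet{Bednorz}, \citet{Dirksen} and \citet{Mendelson16}
improve the tail in Mendelson's theorem, but in expectation they lead to
Theorem~\ref{thm:vulei} again. \citet{KL} settled the operator norm. The
inequalities of \citet{KMR}, \citet{Adamczak} and \citet{ALM} allow general
classes of matrices, but they assume independent coordinates or convex
concentration, and the example above has neither with a dimension-free
constant. Closest in method is the work of \citet{CSA}, who use Gaussian
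convex domination to prove sharp bounds for sample moment tensors in the
Frobenius norm. Our upper bound depends on two recent theorems, due to
\citet{vanHandel} and to \citet{HST}. The next section states them and derives
the random centering.

\section{The Convex Order}
\label{sec:convex}

\begin{definition}
For integrable random elements $U,V$ of a finite-dimensional space, write
$U\cx V$ if $\E\varphi(U)\leq\E\varphi(V)$ for every real-valued convex
function $\varphi$.
\end{definition}

By Jensen's inequality, $\E[V\mid\mathcal F]\cx V$ for any $\sigma$-field
$\mathcal F$.

\begin{theorem}[{\citealp[Theorem 1.1]{vanHandel}}]
\label{thm:vh}
There is an absolute constant $\kappa$ such that $X\cx\kappa\sigma g$ for
every $\sigma$-sub-Gaussian vector $X$.
\end{theorem}

\begin{theorem}[{\citealp[Proposition 3.3]{HST}}]
\label{thm:hst}
Let $U$ take the values $x_1,\ldots,x_m\in\Real^p$ with positive probabilities
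$\pi_1,\ldots,\pi_m$, and suppose that $U\cx(1-\delta)g$ for some
$\delta\in(0,1)$. Then there are $a_j\in\Real$ and $v_j\in\Real^p$ such that
the log-concave functions
\[
  f_j(y) = \frac{e^{a_j+\ip{v_j}{y}}}{\sum_l \pi_l e^{a_l+\ip{v_l}{y}}}
\]
satisfy $\E f_j(g)=1$ and $\E[g f_j(g)]=x_j$ for every $j$.
\end{theorem}

\begin{lemma}
\label{lem:centering}
Let $X$ be $\sigma$-sub-Gaussian and $K=\kappa\sigma$. There are a measurable
map $D:\Real^p\to\Sym^p$ with $0\preceq D\preceq K^2I$ and a coupling of $X$
with a standard Gaussian vector $g$ such that
\begin{equation}
\label{eq:centering}
  XX^T - D(X) = K^2\,\E[\,gg^T-I\mid X\,]\,.
\end{equation}
In particular $\E D(X)=\Sigma$.
\end{lemma}

\begin{proof}
By scaling we take $K=1$, so that $X\cx g$ by Theorem~\ref{thm:vh}. Let
$(\mathcal F_m)_{m \geq 2}$ be increasing finite $\sigma$-fields that together
generate the $\sigma$-field of $X$, and put $U_m=(1-1/m)\E[X\mid\mathcal F_m]$.
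Then $U_m\to X$ almost surely and $U_m\cx(1-1/m)g$. Apply
Theorem~\ref{thm:hst} to $U_m$, and define a joint law by
\[
  \prob(U_m=x_j,\ g\in dy)=\pi_jf_j(y)\,\gamma(dy)\,,
\]
where $\gamma$ is the standard Gaussian measure. The marginals are correct
because $\E f_j(g)=1$ and $\sum_j\pi_jf_j=1$. Also $\E[g\mid U_m]=U_m$. By the
variance inequality of \citet{BL}, a probability measure with a log-concave
density relative to $\gamma$ has covariance at most $I$. Hence, for bounded
continuous $h\geq0$ and $u\in\Real^p$,
\[
  \E\,h(U_m)(g-U_m)=0\,,\qquad
  \E\,h(U_m)\ip{u}{g-U_m}^2\leq\norm{u}_2^2\,\E h(U_m)\,.
\]
The pairs $(U_m,g)$ have uniformly bounded fourth moments. A subsequence
therefore converges in law to a coupling $(X,g)$, and both relations pass to
the limit. Thus $\E[g\mid X]=X$ and $\Cov(g\mid X)\preceq I$ almost surely.
Set $D(X)=I-\Cov(g\mid X)$. Then \eqref{eq:centering} follows from
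$\E[gg^T\mid X]=XX^T+\Cov(g\mid X)$.
\end{proof}

Diagonalizing $H \in \Sym^p$ and using $-x-\frac12\log(1-2x)\leq2x^2$ for
$\abs{x}\leq1/4$ gives
\begin{equation}
\label{eq:mgf}
  \E e^{\ip{W_n}{H}}\leq e^{2\norm{H}_F^2/n}
  \quad\text{whenever }\norm{H}_\op\leq n/4\,.
\end{equation}
By \eqref{eq:centering}, the case $n=1$ of this bound also holds for
$(XX^T-D(X))/K^2$. So every sub-Gaussian vector satisfies the Hanson--Wright
inequality, provided that $X^TMX$ is centered at $\ip{D(X)}{M}$ instead of at
its mean.

\section{Gaussian Mixtures}
\label{sec:mixtures}

For $r\geq1$, let $G_{n,r}(\cM)$ and $R_{n,r}(\cM)$ be defined like $G_n(\cM)$
and $R_n(\cM)$, with the $L_r$ norm in place of the expectation. We drop the
argument $\cM$ when it is clear. We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Let $n,p\geq1$ and $1\leq r<\infty$, and let $\cM\subset\Sym^p$ be nonempty
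and bounded. If $X$ is $\sigma$-sub-Gaussian, then
\[
  \big(\E\norm{S_n-\Sigma}_{\cM}^r\big)^{1/r}
  \leq\kappa^2\sigma^2\,(G_{n,r}+R_{n,r})\,.
\]
Conversely, there is a finite mixture of centered Gaussian laws that is
$\sqrt2$-sub-Gaussian, has $\Sigma=I$, and satisfies
\[
  \big(\E\norm{S_n-\Sigma}_{\cM}^r\big)^{1/r}\geq\tfrac13\,(G_{n,r}+R_{n,r})\,.
\]
\end{theorem}

\begin{proof}
Take independent copies $(X_i,g_i)$ of the coupling in
Lemma~\ref{lem:centering}, and write $D_i=D(X_i)$. Then
\[
  S_n-\Sigma=K^2\,\E[W_n\mid X_1,\ldots,X_n]+\frac1n\sum_{i=1}^n(D_i-\E D_i)\,.
\]
By Jensen's inequality the first term contributes at most $K^2G_{n,r}$. Let
$(D_i')$ be an independent copy of $(D_i)$. The second term is dominated in
the convex order by $n^{-1}\sum_i(D_i-D_i')$, which has the law of
$n^{-1}\sum_i\epsilon_i(D_i-D_i')$. Since $\norm{D_i-D_i'}_\op\leq K^2$,
conditioning on all $D_i,D_i'$ bounds its contribution by $K^2R_{n,r}$.

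For the converse, the law $N(0,I)$ gives $G_{n,r}$. Next let $Y_1,\ldots,Y_n$
attain the supremum defining $R_{n,r}$. Draw independent labels $J_i$, uniform
on $\{1,\ldots,n\}$, and independent signs $\epsilon_i$. Given these, draw
$X_i$ from $N(0,I+\epsilon_iY_{J_i})$. Each conditional covariance lies
between $0$ and $2I$, so this mixture is $\sqrt2$-sub-Gaussian, and its
covariance is $I$. Let $\delta_j$ indicate that the label $j$ occurs in the
sample, and let $(\epsilon_j')$ be fresh signs. Then
\[
  (\E\delta_1)\,\frac1n\sum_{j}\epsilon_j'Y_j
  \ \cx\ \frac1n\sum_{j}\delta_j\epsilon_j'Y_j
  \ \cx\ \frac1n\sum_{i}\epsilon_iY_{J_i}
  \ \cx\ S_n-I\,.
\]
Each step is Jensen's inequality. From right to left, we condition on the
labels and signs, then average over all signs except the one at the first
occurrence of each label, and then average over $(\delta_j)$. As
$\E\delta_1=1-(1-1/n)^n\geq1/2$, this mixture gives at least $R_{n,r}/2$.
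Finally, $\max\{G_{n,r},R_{n,r}/2\}\geq(G_{n,r}+R_{n,r})/3$.
\end{proof}

Rescaling gives \eqref{eq:main}. The theorem also covers the usual relative
assumption
\begin{equation}
\label{eq:relative}
  \E e^{\ip{u}{X}}\leq e^{\sigma^2u^T\Sigma u/2}\quad\text{for all }u\in\Real^p\,.
\end{equation}
In that case $X=\Sigma^{1/2}\tilde X$ with $\tilde X$ $\sigma$-sub-Gaussian,
and we replace $\cM$ by $\Sigma^{1/2}\cM\Sigma^{1/2}$. Taking $\sigma=\sqrt2$,
for instance, we obtain the worst-case order for each prescribed covariance.

For a given $X$, a single mixture dominates it for all norms and all $n$.

\begin{corollary}
\label{cor:mixture}
For every $\sigma$-sub-Gaussian $X$ there is a random vector $Z$, distributed
as a mixture of laws $N(0,V)$ with $I\preceq V\preceq2I$, such that for all $n$
\[
  S_n-\Sigma\ \cx\ \frac{2\kappa^2\sigma^2}{n}\sum_{i=1}^n(Z_iZ_i^T-\E ZZ^T)\,,
\]
where the $Z_i$ are independent copies of $Z$.
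\end{corollary}

\begin{proof}
Take $K=1$. Let $g$, $g'$ and $D=D(X)$ be independent, with $g,g'$ standard
Gaussian. Put $Z=g+D^{1/2}g'$ and $Q=ZZ^T-\E ZZ^T$. Then $\E[Q\mid g]=gg^T-I$
and $\E[Q\mid D]=D-\Sigma$. With Lemma~\ref{lem:centering} this gives
$XX^T-D\cx Q$ and $D-\Sigma\cx Q$. By convexity, $XX^T-\Sigma\cx2Q$. The
convex order is preserved under independent sums.
\end{proof}

\section{The Two Terms}
\label{sec:terms}

We use Gaussian concentration, the Sudakov--Fernique inequality and Sudakov's
minoration in their standard forms \citep{LT}. We also need two familiar facts
about quadratic forms. First, let $F$ be a centered Gaussian quadratic form
with coefficients in a seminormed space. Hypercontractivity gives
$(\E\norm{F}^4)^{1/4}\leq3(\E\norm{F}^2)^{1/2}$, so by H\"older's inequality
\begin{equation}
\label{eq:hyper}
  (\E\norm{F}^2)^{1/2}\leq9\,\E\norm{F}\,.
\end{equation}
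Second, let $\Gamma,\Gamma'$ be independent $n\times p$ standard Gaussian
matrices. Then so are $\Gamma_\pm=(\Gamma\pm\Gamma')/\sqrt2$, and
$2\ip{\Gamma'}{\Gamma M}=\ip{\Gamma_+^T\Gamma_+-\Gamma_-^T\Gamma_-}{M}$ for
$M \in \Sym^p$. By Jensen's inequality and the triangle inequality,
\begin{equation}
\label{eq:decouple}
  \tfrac12\,nG_n\leq\E\sup_{M\in\cM}\abs{\ip{\Gamma'}{\Gamma M}}\leq nG_n\,.
\end{equation}
For $n \geq p$ this reduces the Gaussian term to an ordinary Gaussian width.

\begin{lemma}
\label{lem:width}
If $n\geq p$, then $G_n\asymp w(\cM\cup-\cM)/\sqrt n$.
\end{lemma}

\begin{proof}
Given $\Gamma$, the process in \eqref{eq:decouple} has the law of
$\ip{\mathcal Z}{(\Gamma^T\Gamma)^{1/2}M}$. The upper bound follows from the
Sudakov--Fernique inequality and $\E\norm{\Gamma}_\op\leq2\sqrt n$. For the
lower bound, apply Jensen's inequality in $\Gamma$. By rotation invariance
$\E(\Gamma^T\Gamma)^{1/2}=(\E s)I$, where $s$ is a uniformly chosen singular
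value of $\Gamma$. Since $\E s^2=n$ and $\E s^4=n(n+p+1)\leq3n^2$, H\"older's
inequality gives $\E s\geq\sqrt{n/3}$.
\end{proof}

\begin{proposition}
\label{prop:R}
For all $n$, $p$ and $\cM$,
\begin{equation}
\label{eq:R}
  \frac{\rho(\cM)}{\sqrt{3n}}\leq R_n\leq\rho(\cM)\sqrt{\frac{2\log(2p)}{n}}\,.
\end{equation}
Moreover, if every matrix in $\cM$ has rank at most $k$, then
$R_n\leq C\sqrt k\,G_n$.
\end{proposition}

\begin{proof}
For the lower bound, fix $M\in\cM$, take every $Y_i$ equal to
$\operatorname{sign}(M)$, and use $\E\abs{\sum_i\epsilon_i}\geq\sqrt{n/3}$.
The upper bound follows from $\norm{H}_{\cM}\leq\rho(\cM)\norm{H}_\op$ and the
inequality $\E\norm{\sum_i\epsilon_iY_i}_\op\leq\sqrt{2n\log(2p)}$
\citep[Theorem 4.1.1]{Tropp}.

For the last claim we may assume that $\cM$ is finite and $\cM=-\cM$. By
\eqref{eq:hyper}, $G_n\geq\norm{M}_F/(9\sqrt n)$ for each $M\in\cM$. Since
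$R_n\leq\rho(\cM)\leq\sqrt k\max_M\norm{M}_F$, this settles the case $n<48$.

Suppose $n\geq48$ and put $N=\lfloor e^{n/48}\rfloor$, so that
$\log N\geq n/96$. Build $T\subset\cM$ by repeatedly adding a point farthest
in Frobenius distance from those already chosen, until $\abs{T}=N$ or $T=\cM$.
Let $\delta$ be the largest distance from a point of $\cM$ to $T$. Distinct
points of $T$ are then at distance at least $\delta$.

For fixed $\Delta\neq0$, the variable $\norm{\Gamma\Delta}_F^2$ is a sum of
$n$ independent nonnegative variables with mean $\norm{\Delta}_F^2$ and second
moment at most $3\norm{\Delta}_F^4$. Chernoff's bound, with
$e^{-x}\leq1-x+x^2/2$ for $x \geq 0$, gives
\[
  \prob\big(\norm{\Gamma\Delta}_F^2<n\norm{\Delta}_F^2/2\big)\leq e^{-n/24}\,.
\]
So with probability at least $1/2$ we have
$\norm{\Gamma(M-M')}_F\geq\sqrt{n/2}\,\norm{M-M'}_F$ for all $M,M'\in T$. On
this event apply the Sudakov--Fernique inequality conditionally on $\Gamma$.
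Then \eqref{eq:decouple} yields
\[
  w(T)\leq3\sqrt n\,G_n\,.
\]
Either $\delta=0$, or $\abs{T}=N$ and Sudakov's minoration gives
$\delta\leq Cw(T)/\sqrt{\log N}\leq CG_n$.

Now fix $Y_1,\ldots,Y_n$ with $\norm{Y_i}_\op\leq1$. For $M,M'\in\cM$,
\[
  \abs{\ip{Y_i}{M-M'}}\leq\norm{M-M'}_*\leq\sqrt{2k}\,\norm{M-M'}_F\,.
\]
Replace each $M$ by its nearest point in $T$, replace the signs by Gaussians
at the cost of a factor $\sqrt{\pi/2}$, and use the Sudakov--Fernique
inequality again. This gives
\[
  \E\max_{M\in\cM}\frac1n\sum_i\epsilon_i\ip{Y_i}{M}
  \leq\sqrt{2k}\,\delta+\sqrt{\frac{\pi k}{n}}\;w(T)\leq C\sqrt k\,G_n\,.
  \qedhere
\]
\end{proof}

Both upper bounds are sharp. Let $\cM$ consist of $m$ mutually orthogonal
projections $P_1,\ldots,P_m$ of rank $k$, with $p=mk$ and $n\geq\log(2m)$.
Then $G_n\leq C\sqrt{k\log(2m)/n}$ by \eqref{eq:mgf}. Choosing
$Y_i=\sum_j\pm P_j$ with independent random signs shows that
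$R_n\geq ck\sqrt{\log(2m)/n}$. So the factor $\sqrt k$ is needed, and the case
$m=k$ shows that the logarithm in \eqref{eq:R} is needed too.

In unitarily invariant norms the second term can be dropped, whatever the
covariance. This covers all Schatten and Ky Fan norms. The case of the
operator norm is due to \citet{KL}.

\begin{corollary}
\label{cor:ui}
Let $X$ satisfy \eqref{eq:relative}, and let $\norm{\cdot}$ be a unitarily
invariant norm. Then
\[
  \E\norm{S_n-\Sigma}\leq C\sigma^2\,\E\norm{\Sigma^{1/2}W_n\Sigma^{1/2}}\,.
\]
\end{corollary}

\begin{proof}
We may assume that $\Sigma\neq0$ is diagonal, with entries
$\lambda_1\geq\cdots\geq\lambda_p$. Put $t_k=\sum_{j\leq k}\lambda_j$ and
$t=t_p$. Let $H=\Sigma^{1/2}W_n\Sigma^{1/2}$, and let
$U=n^{-1}\sum_i\epsilon_iY_i$ with $\norm{Y_i}_\op\leq1$. By
Theorem~\ref{thm:main} it suffices to show that
$\E\norm{\Sigma^{1/2}U\Sigma^{1/2}}\leq C\,\E\norm{H}$.

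Write $\norm{\cdot}_{(k)}$ for the sum of the $k$ largest singular values, and
let $\zeta=\sqrt{n/t}\,\norm{U\Sigma^{1/2}}_F$, so that $\E\zeta^2\leq1$. The
weak majorization for singular values of a product \citep{Bhatia} and the
Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:kyfan-up}
  \norm{\Sigma^{1/2}U\Sigma^{1/2}}_{(k)}\leq\zeta\sqrt{t\,t_k/n}
  \quad\text{for all }k\,.
\end{equation}

Fix $k$ and put $\theta=t/(2t_k)$. We construct disjoint sets
$J_1,\ldots,J_k$ with $\sum_{l\in J_j}\lambda_l\geq\theta\lambda_j$. Start
from $J_j=\{j\}$, which suffices if $\theta\leq1$. Otherwise, for each $j$ in
turn, add unused indices $l>k$ to $J_j$ until the inequality holds. Since
$\lambda_l\leq\lambda_j$, the mass added to $J_j$ is at most
$\theta\lambda_j$. The available mass is $t-t_k>\theta t_k$, so it is never
exhausted. Unit vectors supported on different sets $J_j$ are orthogonal, and
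$\E H_{jl}^2\geq\lambda_j\lambda_l/n$. Hence, by \eqref{eq:hyper},
\begin{equation}
\label{eq:kyfan-low}
  \E\norm{H}_{(k)}\geq\sum_{j\leq k}\E\Big(\sum_{l\in J_j}H_{jl}^2\Big)^{1/2}
  \geq\frac{t_k}{9}\sqrt{\frac{\theta}{n}}
  \geq\frac1{13}\sqrt{t\,t_k/n}\,.
\end{equation}
Let $\Lambda$ be the diagonal matrix of expected ordered singular values of
$H$. By \eqref{eq:kyfan-up}, \eqref{eq:kyfan-low} and the Ky Fan dominance
theorem, $\norm{\Sigma^{1/2}U\Sigma^{1/2}}\leq13\,\zeta\norm{\Lambda}$.
Finally, $\norm{\Lambda}\leq\E\norm{H}$ by Jensen's inequality.
\end{proof}

\section{Minimax Risk}
\label{sec:minimax}

We now ask whether another estimator can do better than $S_n$. Let
$\mathcal P$ be the set of all $\sqrt2$-sub-Gaussian laws on $\Real^p$; other
values of $\sigma$ follow by scaling.

\begin{definition}
The \emph{minimax risk} and the \emph{truncated Gaussian term} are
\begin{align*}
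  \risk_n &= \inf_{\hat\Sigma}\ \sup_{P\in\mathcal P}\
  \E_P\norm{\hat\Sigma(X_1,\ldots,X_n)-\Sigma}_{\cM}\,,\\
  G_n^\flat &= \inf\big\{G_n(\cM_1)+\rho(\cM_2):\cM\subset\cM_1+\cM_2\big\}\,,
\end{align*}
where $\cM_1$ and $\cM_2$ range over bounded subsets of $\Sym^p$.
\end{definition}

\begin{definition}
A random matrix $Y\in\Sym^p$ is \emph{$n$-diffuse} if $\norm{Y}_\op\leq1$
almost surely and $\E e^{\ip{Y}{H}}\leq e^{4\norm{H}_F^2/n}$ for all
$H\in\Sym^p$.
\end{definition}

Diffuse matrices will serve as priors. The first lemma produces one by
duality.

\begin{lemma}
\label{lem:dual}
If $\cM$ is finite, there is an $n$-diffuse $Y$ with
$\E\norm{Y}_{\cM}\geq G_n^\flat/2$.
\end{lemma}

\begin{proof}
Let $\cM=\{M_1,\ldots,M_m\}$. On tuples $A=(A_j)\in(\Sym^p)^m$ consider the
norms
\[
  \alpha(A)=\E\max_j\abs{\ip{W_n}{A_j}}\,,\qquad\beta(A)=\max_j\norm{A_j}_*\,.
\]
Their infimal convolution is a norm, bounded by both $\alpha$ and $\beta$,
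whose value at $(M_j)$ is at least $G_n^\flat$. By the Hahn--Banach theorem
there are $B_j\in\Sym^p$ with $\sum_j\ip{B_j}{M_j}\geq G_n^\flat$ and
\[
  \sum_j\ip{B_j}{A_j}\leq\min\{\alpha(A),\beta(A)\}\quad\text{for all }A\,.
\]
The bound by $\beta$ gives $\sum_j\norm{B_j}_\op\leq1$. The bound by $\alpha$
lets us extend the functional to $L_1(\ell_\infty^m)$ with norm at most one.
Thus $B_j=\E[h_jW_n]$ for random variables $h_j$ with $\sum_j\abs{h_j}\leq1$.

Put $\mu_j=(\E\abs{h_j}+\norm{B_j}_\op)/2$, so that $\sum_j\mu_j\leq1$. For
each $j$ with $\mu_j>0$, let $Y$ equal each of $\pm B_j/(2\mu_j)$ with
probability $\mu_j/2$. Let $Y=0$ with the remaining probability. Then
$\norm{Y}_\op\leq1$ and
$\E\norm{Y}_{\cM}\geq\frac12\sum_j\ip{B_j}{M_j}\geq G_n^\flat/2$.

Let $\varphi$ be even and convex with $\varphi(0)=0$. Since
$\E\abs{h_j}\leq2\mu_j$, Jensen's inequality gives
$\varphi(B_j/(2\mu_j))\leq\E[\abs{h_j}\varphi(W_n)]/(2\mu_j)$. Multiplying by
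$\mu_j$ and summing gives $\E\varphi(Y)\leq\E\varphi(W_n)$. Take
$\varphi=\cosh\ip{\cdot}{H}-1$. By the symmetry of $Y$ and \eqref{eq:mgf},
\[
  \E e^{\ip{Y}{H}}\leq e^{2\norm{H}_F^2/n}
  \quad\text{whenever }\norm{H}_\op\leq n/4\,.
\]
For general $H$, write $H=H_1+H_2$, where $H_2$ carries the eigenvalues of
modulus greater than $n/4$. Then
$\ip{Y}{H_2}\leq\norm{H_2}_*\leq4\norm{H_2}_F^2/n$, and the last display
applies to $H_1$. So $Y$ is $n$-diffuse.
\end{proof}

Passing to the posterior mean halves the second moment of a diffuse prior,
while moving it by no more than a multiple of the minimax risk. The proof uses
the entropy inequality in the manner of \citet{RussoZou}.

\begin{lemma}
\label{lem:posterior}
Let $Y$ be $n$-diffuse. Given $Y$, draw $X_1,\ldots,X_n$ independently from
$N(0,I+Y/4)$, and let $Y'=\E[Y\mid X_1,\ldots,X_n]$. Then $Y'$ is $n$-diffuse,
\[
  \E\norm{Y-Y'}_{\cM}\leq8\,\risk_n\,,\qquad\text{and}\qquad
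  \E\norm{Y'}_F^2\leq\tfrac12\,\E\norm{Y}_F^2\,.
\]
\end{lemma}

\begin{proof}
The matrix $Y'$ is $n$-diffuse by Jensen's inequality. Given an estimator
$\hat\Sigma$, put $\hat Y=4(\hat\Sigma-I)$. Jensen's inequality gives
$\E\norm{Y'-\hat Y}_{\cM}\leq\E\norm{Y-\hat Y}_{\cM}$, so
\[
  \E\norm{Y-Y'}_{\cM}\leq2\,\E\norm{Y-\hat Y}_{\cM}
  =8\,\E\norm{\hat\Sigma-(I+Y/4)}_{\cM}\,.
\]
Every law $N(0,I+Y/4)$ belongs to $\mathcal P$, so taking the infimum over
$\hat\Sigma$ proves the first bound.

Let $\mathcal I$ be the mutual information between $Y$ and the sample. Using
$x-\log(1+x)\leq x^2$ for $\abs{x}\leq1/4$,
\[
  \mathcal I\leq n\,\E\,\mathrm{KL}\big(N(0,I+Y/4)\,\big\|\,N(0,I)\big)
  \leq\frac{n}{32}\,\E\norm{Y}_F^2\,.
\]
Let $\nu$ be the law of $Y$ and $\hat\nu$ its posterior law. For every
$H\in\Sym^p$, the Donsker--Varadhan inequality gives
$\ip{Y'}{H}\leq\mathrm{KL}(\hat\nu\,\|\,\nu)+4\norm{H}_F^2/n$. Take $H=nY'/8$
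and average over the sample. This yields
$(n/16)\,\E\norm{Y'}_F^2\leq\mathcal I$, which proves the second bound.
\end{proof}

\begin{theorem}
\label{thm:minimax}
Let $\cM\subset\Sym^p$ be nonempty and bounded. If $n\geq p$, then
\[
  \risk_n\asymp G_n+R_n\asymp\frac{w(\cM\cup-\cM)}{\sqrt n}+R_n
\]
with absolute constants, and $S_n$ attains this rate. If $n<p$, then
\[
  c\,\bigg\{\frac{G_n^\flat}{\log p}+R_n\bigg\}\leq\risk_n\leq
  C\,\big\{G_n^\flat+R_n\big\}\,.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: $\risk_n\geq R_n/4$ for all $n$.}
Fix $Y_1,\ldots,Y_n$ with $\norm{Y_j}_\op\leq1$, and draw signs
$\epsilon_1,\ldots,\epsilon_n$ once. Sample from the law
\[
  \frac12\,N(0,I)+\frac1{2n}\sum_{j=1}^nN(0,I+\epsilon_jY_j)\in\mathcal P\,,
\]
whose covariance is $I+(2n)^{-1}\sum_j\epsilon_jY_j$. Let $J$ be the set of
$j\in\{1,\ldots,n\}$ whose component is never sampled. It is independent of
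the signs, and $\prob(j\in J)=(1-1/(2n))^n\geq1/2$. Given $J$, the data and
the signs outside $J$, the signs in $J$ are still independent and uniform. By
their symmetry, and then by Jensen's inequality in $J$, every estimator
satisfies
\[
  \E\norm{\hat\Sigma-\Sigma}_{\cM}
  \geq\frac1{2n}\,\E\Big\lVert\sum_{j\in J}\epsilon_jY_j\Big\rVert_{\cM}
  \geq\frac1{4n}\,\E\Big\lVert\sum_{j=1}^n\epsilon_jY_j\Big\rVert_{\cM}\,.
\]

\emph{Step 2: $\risk_n\geq cG_n$ for $n\geq p$.}
Let $N=200n$. Take independent standard Gaussian matrices $\Gamma$ of size
$N\times p$ and $B$ of size $n\times N$. Put $\Sigma=\Gamma^T\Gamma/N$, and
let the data be the rows of $B\Gamma/\sqrt N$. Given $\Gamma$, they are
independent with law $N(0,\Sigma)$.

Let $\Pi$ be the projection onto the row space of $B$. The data are a function
of $(B,\Pi\Gamma)$. The matrix $\Xi=\Gamma^T(I-\Pi)\Gamma$ is standard Wishart
with $N-n$ degrees of freedom and is independent of $(B,\Pi\Gamma)$. So for
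any estimator, $N(\hat\Sigma-\Sigma)=V-\Xi$ with $V$ independent of $\Xi$.

Let $\Xi'$ be an independent copy of $\Xi$, and put
$\mu=\E\norm{\Xi-\Xi'}_{\cM}$. Since $N-n \geq n$, Jensen's inequality gives
$\mu\geq nG_n$. By the triangle inequality, \eqref{eq:hyper} and the
Paley--Zygmund inequality,
\[
  2\,\prob\big(\norm{V-\Xi}_{\cM}\geq\mu/4\big)
  \geq\prob\big(\norm{\Xi-\Xi'}_{\cM}\geq\mu/2\big)\geq\frac1{324}\,.
\]
The law $N(0,\Sigma)$ belongs to $\mathcal P$ unless
$\norm{\Gamma}_\op>\sqrt{2N}$. This event has probability at most
$\exp\{-(\sqrt{2N}-\sqrt N-\sqrt p)^2/2\}<10^{-4}$. Hence
$\risk_n\geq(1/648-10^{-4})\,\mu/(4N)\geq cG_n$. Together with Step 1,
Theorem~\ref{thm:main} and Lemma~\ref{lem:width}, this proves the case
$n\geq p$.

\emph{Step 3: the upper bound for $n<p$.}
Let $\cM\subset\cM_1+\cM_2$. We may replace $\cM_1$ by its intersection with
the Minkowski difference $\cM-\cM_2$. Then
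$R_n(\cM_1)\leq R_n(\cM)+\rho(\cM_2)$. Let $\hat\Sigma$ minimize
$\norm{S_n-V}_{\cM_1}$ over $0\preceq V\preceq2I$. The true covariance is
feasible, so
\[
  \norm{\hat\Sigma-\Sigma}_{\cM}\leq2\norm{S_n-\Sigma}_{\cM_1}+2\rho(\cM_2)\,.
\]
Apply Theorem~\ref{thm:main} to $\cM_1$ and take the infimum over
decompositions.

\emph{Step 4: the lower bound for $n<p$.}
Replacing $\cM$ by a finite $\delta$-net of itself in the nuclear norm lowers
$G_n^\flat$ by at most $\delta$ and does not increase $\risk_n$. So, in
proving $G_n^\flat \leq C\risk_n \log p$, we may assume that $\cM$ is finite.
Start from the matrix $Y^{(0)}$ of Lemma~\ref{lem:dual} and apply
Lemma~\ref{lem:posterior} $L=\lceil\log_2(np)\rceil$ times, each time using
the law of the last posterior mean as the new prior. The resulting matrix
satisfies $\E\norm{Y^{(L)}}_F^2\leq2^{-L}p\leq1/n$. By \eqref{eq:R} and Step 1,
\[
  \E\norm{Y^{(L)}}_{\cM}\leq\rho(\cM)/\sqrt n\leq\sqrt3\,R_n\leq7\,\risk_n\,.
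\]
Therefore
$G_n^\flat/2\leq\E\norm{Y^{(0)}}_{\cM}\leq(8L+7)\,\risk_n\leq C\risk_n\log p$.
Combining this with Step 1 completes the proof.
\end{proof}

\section{Linear Transformations}
\label{sec:linear}

We return to the setting of Theorem~\ref{thm:vulei}. For a bounded class
$\cA\subset\Real^{p\times k}$, which need not be symmetric, put
\[
  \cM=\{AA^T:A\in\cA\}\,,\qquad a=\sup_{A\in\cA}\norm{A}_F\,,\qquad
  b=\sup_{A\in\cA}\norm{A}_\op\,.
\]
Then $\rho(\cM)=a^2$, and the supremum of the squared-norm process is
\[
  \Delta_n=\sup_{A\in\cA}\bigg\lvert\frac1n\sum_{i=1}^n\norm{A^TX_i}_2^2
  -\E\norm{A^TX}_2^2\bigg\rvert=\norm{S_n-\Sigma}_{\cM}\,.
\]

\begin{corollary}
\label{cor:linear}
The supremum of $\E\Delta_n$ over all $\sigma$-sub-Gaussian laws is of order
$\sigma^2(G_n+R_n)$, and
\[
  R_n\leq C\min\bigg\{\sqrt k\,G_n\,,\ a^2\sqrt{\frac{\log(2p)}{n}}\bigg\}\,.
\]
For each such law and each $t\geq1$, with probability at least $1-e^{-t}$,
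\[
  \Delta_n\leq C\sigma^2\bigg\{G_n+R_n+a^2\sqrt{\frac tn}+\frac{b^2t}{n}\bigg\}\,.
\]
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:main} and
Proposition~\ref{prop:R}. For the tail bound, regard $f=\norm{W_n}_{\cM}$ as a
function of the matrix $\Gamma$ with rows $g_i^T$. It is locally Lipschitz,
and almost everywhere
\[
  \norm{\nabla f}_F\leq\frac2n\sup_{A\in\cA}\norm{\Gamma AA^T}_F
  \leq\frac{2b}{\sqrt n}\sqrt{a^2+f}\,.
\]
The Gaussian inequality
$\norm{f-\E f}_{L_t}\leq C\sqrt t\,\big\lVert\norm{\nabla f}_F\big\rVert_{L_t}$
then gives $G_{n,t}\leq G_n+Cb\sqrt{t/n}\,(a+G_{n,t}^{1/2})$, so
\[
  G_{n,t}\leq2G_n+Cab\sqrt{t/n}+Cb^2t/n\,.
\]
Changing one sign changes $\norm{n^{-1}\sum_i\epsilon_iY_i}_{\cM}$ by at most
$2a^2/n$. The bounded differences inequality therefore gives
$R_{n,t}\leq R_n+Ca^2\sqrt{t/n}$. Now apply Theorem~\ref{thm:main} with $r=t$,
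use $b\leq a$, and conclude by Markov's inequality.
\end{proof}

Because it is attained, this bound on $\E\Delta_n$ never exceeds that of
Theorem~\ref{thm:vulei} by more than a constant factor. It can be much
smaller. Let $k \leq s \leq p$, and let $\cA$ consist of the $p\times k$
matrices with orthonormal columns and at most $s$ nonzero rows, as in sparse
principal subspace estimation \citep{VuLeiPCA}. Put $L=s\{k+\log(ep/s)\}$.
Here $a=\sqrt k$ and $w(\cA)\geq c\sqrt{kL}$, as one sees by considering first
a fixed support and then columns with disjoint supports. So the right side of
Theorem~\ref{thm:vulei} is at least
\[
  c\sigma^2\bigg\{k\sqrt{\frac Ln}+\frac{kL}{n}\bigg\}\,.
\]

To apply Corollary~\ref{cor:linear}, consider the symmetric matrices of rank
at most $k$ and operator norm at most one that are supported on a given
$s\times s$ principal block. They have a $1/4$-net in operator norm of size
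$e^{Csk}$. A difference of two such matrices splits into two symmetric
matrices of rank at most $k$ with no larger operator norm, so the supremum of
a linear functional over the set is at most twice its maximum modulus over the
net. A union bound over blocks and \eqref{eq:mgf} give
$G_n\leq C(\sqrt{kL/n}+L/n)$. Since $k\log(2p)\leq CL$, we also have
$R_n\leq C\sqrt{kL/n}$. Hence every $\sigma$-sub-Gaussian law satisfies
\[
  \E\Delta_n\leq C\sigma^2\bigg\{\sqrt{\frac{kL}{n}}+\frac Ln\bigg\}\,,
\]
which saves a factor $\sqrt k$ in the first term and a factor $k$ in the
second.

\end{document}
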